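# Optimization of long run functionals over Markov controls along a single simulated run

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider controlled Markov processes on a Polish space with finitely many actions, Borel transition kernels and bounded rewards. The random numbers of a simulation are fixed, and each stationary control is rated by its average reward over one run of length $T$.

For models that are ergodic uniformly in the state and the control, we find a necessary and sufficient condition for these ratings to converge, for every simulator, uniformly in the initial state and along every pointwise convergent sequence of controls. The condition holds if the ergodicity coefficient times the number of actions is less than one, and this threshold is sharp.

A weighted form of the condition, together with geometric ergodicity, gives the error bound $O(\sqrt{d\ln T/T})$ for countable Vapnik–Chervonenkis classes of index $d$. The logarithm cannot be removed. Under the same assumptions, simulation over finer and finer piecewise constant controls attains the optimal average reward. We also relate the condition to the risk sensitive functional.

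## 1. INTRODUCTION

Let $E$ be a Polish space, $U$ a finite set of $A\ge 2$ actions, and $P^a(x,dy)$, $a\in U$, Borel transition kernels. No continuity in $x$ is required. Markov controls are Borel maps $u:E\to U$, and $\mathcal U$ is the set of all of them. The reward $c:E\times U\to[0,1]$ is Borel. We write
$$P^u(x,\cdot)=P^{u(x)}(x,\cdot),\qquad c_u(x)=c(x,u(x)),\qquad M=\sum_{a\in U}P^a .$$
A *class* is a nonempty countable set $\mathcal V\subset\mathcal U$. Our ergodicity assumption, imposed on a class or on $\mathcal V=\mathcal U$, is the following.

**(GE)** There are a Borel $V:E\to[1,\infty)$, constants $R_0\geq 1$, $\beta\in(0,1)$ and probability measures $\pi^u$ such that
$$|(P^u)^n(x,B)-\pi^u(B)|\le R_0\beta^nV(x)\quad\text{for all } u\in\mathcal V,\ n,\ x,\ B .$$

The average reward per unit time is then $J(u)=\pi^u(c_u)$. Stettner [16] proved that $J$ and its risk sensitive counterpart are continuous under pointwise convergence of controls. His main assumptions are

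**(UE)** $\ \Delta:=\sup_{x,x',a,a',B}\,[P^a(x,B)-P^{a'}(x',B)]<1$,

**(ME)** for some $m$ and $K$, $\ (P^u)^m(x,B)\le K(P^u)^m(x',B)$ for all $u,x,x',B$.

His aim was to justify Monte Carlo optimization over piecewise constant controls. Such a procedure maximizes a simulated value rather than $J$, and the maximizer may exploit the particular random numbers used. We study when this happens.

A *simulator* assigns to each $x\in E$ a family of random states $(X_w)$, indexed by the finite words $w$ over $U$, with $X_\emptyset=x$. The only requirement is that the states along the prefixes of each word $a_0\dots a_{n-1}$ form a Markov chain with kernels $P^{a_0},\dots,P^{a_{n-1}}$. This covers:

- common random numbers, $X_{wa}=F(X_w,a,\xi_{|w|})$ with $\xi_t$ i.i.d.;
- programs that read a variable number of random numbers from one stream;
- the *independent tree*, in which each $X_{wa}$ is drawn afresh from $P^a(X_w,\cdot)$.

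A control $u$ selects the words $w_0=\emptyset$, $w_{t+1}=w_t\,u(X_{w_t})$ and the process $X^u_t=X_{w_t}$. Put
$$\hat J_T(u)=\frac1T\sum_{t<T}c_u(X^u_t),\qquad \mathrm{err}_T(\mathcal V)=\sup_{u\in\mathcal V}|\hat J_T(u)-J(u)| .$$

**Problem 1.** For which models does $\mathrm{err}_T(\{u_1,u_2,\dots\})\to0$ whenever $u_n$ converges pointwise?

**Problem 2.** How large is the error for piecewise constant controls whose cells are also optimized, and how fast may the number of cells grow with $T$?

**Problem 3.** How are these questions related to the risk sensitive functional?

A *path* of length $n$ is a sequence $\omega=(x_0,a_0,\dots,a_{n-1},x_n)$. Let $\mathsf M^n_x$ be the measure $\delta_x(dx_0)\prod_{t<n}P^{a_t}(x_t,dx_{t+1})$, with counting measure in the actions. Its mass is $A^n$. If $\omega_w$ is the simulated path along the word $w$, then for every simulator and every $g\ge0$
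$$E_x\sum_{|w|=n}g(\omega_w)=\mathsf M^n_x(g). \tag{1}$$
We write $\omega\sim u$ if $a_t=u(x_t)$ for all $t<n$, and $\omega\sim\mathcal V$ if $\omega\sim u$ for some $u\in\mathcal V$. Thus $\omega\sim\mathcal U$ means that equal states receive equal actions. By (1), $X^u$ has transition kernel $P^u$. Moreover,
$$N^{\mathcal V}_n(x,B):=\mathsf M^n_x(\omega\sim\mathcal V,\ x_n\in B)$$
is the mean number of different simulated paths that are generated by $\mathcal V$ and end in $B$. The central assumption is the following subcriticality condition, with $V$ as in (GE).

**(SC)** There are $m\ge1$, $\rho<1$ and a finite measure $\nu$ such that
$$\int_BV(y)N^{\mathcal V}_m(x,dy)\le\nu(B)+\rho V(x)\quad\text{for all }x,B .$$

We write (GE₁) and (SC₁) when $\mathcal V=\mathcal U$ and $V\equiv1$.

Under (GE) and (SC), Theorem 1 gives the convergence in Problem 1, and Theorem 2 with Corollary 1 answers Problem 2, for all simulators. Theorem 3 shows that under (GE₁) the condition (SC₁) is also necessary, provided convergence is required for all simulators and uniformly in the initial state. Problem 3 is treated in Section 5.

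The closest earlier results are those of Kearns, Mansour and Ng [11], who introduced the independent tree, and of Ng and Jordan [13], who used common random numbers; see also [2], [10]. They average over many independent runs. The argument of [11] applies Sauer's lemma to all nodes of the trees. There are exponentially many nodes, so it gives no information about one long run. Bounds with little or no dependence on the horizon are known for particular inventory policies, again with many independent runs [18]. The uniform ergodic theorems of [1] and [8] concern one process that does not depend on the function being averaged. Here each control generates its own process, and two such processes need not meet again once they separate.

Our proofs use splitting as in [14] and the first moment method for branching processes. The random network in Section 3 is related to the random grids of [15] and to the comparison of adaptive samples with i.i.d. samples in [6].

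The processes $X^u$ and $X^v$ coincide until they enter $\{u\ne v\}$, and $P^u\le M$. Hence
$$|(P^u)^jc_u(z)-(P^v)^jc_v(z)|\le\sum_{i\le j}M^i(z,\{u\neq v\}). \tag{2}$$
We fix an increasing sequence $(\Pi_j)$ of finite partitions of $E$ that generates the Borel σ-field.

**Lemma 1.** *(i) Conditions (GE₁) and (SC₁) hold under (UE) with $A\Delta<1$. They also hold under (ME), for any $A$.*

*(ii) Let $E=\mathbb R^\ell$ and let $P^a(x,\cdot)$ be Gaussian. Suppose its mean satisfies $|b(x,a)|\le b_1|x|+b_2$ with $b_1<1$, and its covariance is uniformly bounded and uniformly positive definite. Then (GE) and (SC) hold for $\mathcal U$ with $V(x)=e^{|x|}$.*

**Proof.** (i) In both cases (GE₁) is Doeblin's theorem [3, Ch. V.5]. Fix $x_*$ and $a_*$. Under (UE) we have $M(x,B)\le AP^{a_*}(x_*,B)+A\Delta$, which is (SC₁).

For (ME), let $u_j$ take independent uniform values on the cells of $\Pi_j$. Every path $\omega\sim\mathcal U$ of length $m$ satisfies $P(\omega\sim u_j)\ge A^{-m}$ for large $j$. By Fatou's lemma,
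$$N^{\mathcal U}_m(x,B)\le A^m\sup_u(P^u)^m(x,B)\le A^mK\,M^m(x_*,B). \tag{3}$$

(ii) We have $MV\le \mathrm{const}\cdot V^{b_1}$, which is at most $V/2$ outside a ball. For $x$ in that ball, the densities of $V(y)M(x,dy)$ have a common integrable majorant. This gives (SC) with $m=1$. On every ball the kernels have a common nonzero minorant. Together with the same drift bound, this gives (GE) by Harris' theorem [7]. ∎

## 2. Average reward per unit time under (SC)

In Sections 2 and 3, $\mathcal V$ is a class satisfying (GE) and (SC). Choose $L$ so large that $\rho+\nu(V>L)<1$ and the initial state $x$ belongs to $E_L=\{V\le L\}$. We replace $\rho$ by this sum and $\nu$ by its restriction to $E_L$, which preserves (SC). Note that $\nu\ne0$, since otherwise $(P^u)^{jm}V\to0$.

The letter $C$ denotes varying constants that depend only on $A,R_0,\beta,m,\rho,\nu(E)$ and $L$.

Let $\chi(y,z)\in[0,1]$ be a jointly measurable density of $(V(z)N^{\mathcal V}_m(y,dz))\wedge\nu$ with respect to $V(z)N^{\mathcal V}_m(y,dz)$, chosen to vanish for $z\notin E_L$. On paths of length $m$, called blocks, define
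$$\mathsf R_y=1_{\omega\sim\mathcal V}\,\chi(x_0,x_m)\,\mathsf M^m_y,\qquad \mathsf S_y=1_{\omega\sim\mathcal V}\,(1-\chi(x_0,x_m))\,\mathsf M^m_y .$$
Products of such kernels denote concatenation of paths. By (SC),
$$\mathsf R_y(x_m\in\cdot)\le\nu,\qquad \mathsf S^j_y\big(V(x_{jm})\big)\le\rho^jV(y). \tag{4}$$

Put $\mathsf K_y=\sum_{j\ge1}(\mathsf S^{j-1}\mathsf R)_y$. The paths $\gamma$ on which this measure lives are called *excursions*. We write $|\gamma|$ for the length of $\gamma$ and $\gamma^-,\gamma^+$ for its first and last state. Fix $\theta_0\in(0,1]$ with $e^{2\theta_0m}\rho<1$. By (4),
$$\mathsf K_y\big(e^{2\theta_0|\gamma|};\ \gamma^+\in\cdot\big)\le C\nu,\qquad y\in E_L. \tag{5}$$

For $u\in\mathcal V$ let $h_u=\sum_{n\ge0}((P^u)^nc_u-J(u))$, so that $|h_u|\le CV$. For a path $\omega$ of length $n$ let $\sigma_u(\omega)=\sum_{t<n}(c(x_t,a_t)-J(u))$.

**Lemma 2.** *There is $\kappa\in[1,C]$ such that for $u\in\mathcal V$, $|\theta|\le\theta_0$ and $y\in E_L$ the function*
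$$G_u(\gamma)=\exp\{\theta[\sigma_u(\gamma)+h_u(\gamma^+)-h_u(\gamma^-)]-\kappa\theta^2|\gamma|\}$$
*satisfies $\mathsf K_y(G_u;\gamma\sim u)\le1$. Also $G_u(\gamma)\le Ce^{\theta_0|\gamma|}$ whenever $\gamma^\pm\in E_L$.*

**Proof.** Denote the square bracket by $\zeta$. We have $|\zeta|\le|\gamma|+C$ when $\gamma^\pm\in E_L$, which gives the second claim.

Run $X^u$ from $y$ and stop after the $i$-th block with probability $\chi(X^u_{(i-1)m},X^u_{im})$. Let $\tau$ be the number of blocks used. The stopped path has law $1_{\gamma\sim u}\mathsf K_y$, and (4) gives
$$E[V(X^u_{jm});\tau>j]\le L\rho^j .$$
The sequence $\sum_{t<jm}(c_u(X^u_t)-J(u))+h_u(X^u_{jm})$ is a martingale. The last bound permits optional stopping at $\tau$, so $E\zeta=0$. From $e^s\le1+s+s^2e^{|s|}$ and (5) we obtain $Ee^{\theta\zeta}\le1+\kappa\theta^2$. Since $|\gamma|\ge1$, the first claim follows. ∎

For a nonempty set $\mathcal D\subset\mathcal V\times\mathcal V$ and a horizon $T$, define an integral over $p$ consecutive excursions:
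$$\Xi_p=\int 1_{\{|\gamma_1|+\dots+|\gamma_p|\le T\}}\ \sup_{(u,v)\in\mathcal D}\ \prod_{i=1}^p1_{\gamma_i\sim u}\,G_v(\gamma_i)\ d\mathsf K^p_x,\qquad \Xi_0=1 .$$

**Lemma 3.** *For $|\theta|\le\theta_0$,*
$$\mathsf M^T_x\Big(\sup_{(u,v)\in\mathcal D}1_{\omega\sim u}\,e^{\theta\sigma_v(\omega)}\Big)\le Ce^{\kappa\theta^2T}\sum_{p\le T}\Xi_p. \tag{6}$$
*Consequently, with $\delta_0=\theta_0/(4\kappa)$, for every simulator and $0<\epsilon\le1$,*
$$P_x\Big(\sup_{(u,v)\in\mathcal D}|\hat J_T(u)-J(v)|>\epsilon\Big)\le Ce^{-\delta_0\epsilon^2T}\sup_{|\theta|\le\theta_0}\sum_{p\le T}\Xi_p. \tag{7}$$

**Proof.** Let $k=\lfloor T/m\rfloor$. The last $T-km$ steps contribute a factor of at most $(Ae)^m$. On $\{\omega\sim\mathcal V\}$ we have $\mathsf M^{km}_x=(\mathsf R+\mathsf S)^k_x$. Each term in the expansion of this power consists of $p\le k$ excursions followed by $j\ge0$ blocks of type $\mathsf S$.

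These last $j$ blocks start in $E_L$. By (4) they contribute at most $L(\rho e^{\theta_0m})^j$, which is summable in $j$. Along the excursions the terms $h_v$ telescope, so there $e^{\theta\sigma_v}\le Ce^{\kappa\theta^2T}\prod_iG_v(\gamma_i)$. This proves (6).

Take $\theta=\pm\theta_0\epsilon/(2\kappa)$. On the event in (7), for one of the two signs, the integrand in (6) exceeds $e^{|\theta|\epsilon T}$ at some simulated path. Now use (1), Markov's inequality and $|\theta|\epsilon-\kappa\theta^2\ge\delta_0\epsilon^2$. ∎

**Proposition 1.** *There is a finite measure $\mu$, not depending on $x\in E_L$ or on $\theta$, with the following property. If $v\in\mathcal V$, $B$ is a Borel set and $\mathcal D=\{(u,v):u\in\mathcal V,\ u=v\text{ outside }B\}$, then $\Xi_p\le C(1+\mu(B))^p$.*

**Proof.** Let $n_B(\gamma)=\sum_{t<|\gamma|}1_B(x_t)$ and define a kernel on $E_L$ by
$$Q(y,\cdot)=\mathsf K_y\big(G_v;\ \gamma\sim v\text{ or }n_B(\gamma)\ge1;\ \gamma^+\in\cdot\big).$$
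Then $\Xi_p\le z_p:=Q^p1(x)$. By Lemma 2 and (5),
$$Q(y,\cdot)\le C\nu,\qquad Q1(y)\le1+C\,\mathsf K_y(e^{\theta_0|\gamma|}n_B).$$
Hence $Q^21\le Q1+\mu(B)$, where $\mu(B)=C\int\mathsf K_y(e^{\theta_0|\gamma|}n_B)\,\nu(dy)$. This is a finite measure by (5). We get $z_{p+1}\le z_p+\mu(B)z_{p-1}$ with $z_0=1$ and $z_1\le C$, and the claim follows by induction. ∎

Call a class *precompact* if, for every probability measure on $E$, each sequence in the class has a subsequence converging almost everywhere. Every pointwise convergent sequence is such a class. Identify $U$ with $\{1,\dots,A\}$. Precompactness is then total boundedness in $L^1(\mu)$ for every probability measure $\mu$.

We use a theorem of van Handel [8, Theorem 1.3]. For a countable, uniformly bounded family of Borel functions on a Polish space, the following are equivalent:

- the family is totally bounded in every $L^1(\mu)$;
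- it is a Glivenko–Cantelli class for every $\mu$;
- for every $\mu$ and $\eta>0$, it is covered by finitely many brackets $\{f:f^-\le f\le f^+\}$ with $\mu(f^+-f^-)\le\eta$.

**Theorem 1.** *Let a precompact class $\mathcal V$ satisfy (GE) and (SC). For each $\epsilon>0$ there are $C_\epsilon,\delta_\epsilon>0$ such that, for every simulator and every $x\in E_L$,*
$$P_x(\mathrm{err}_T(\mathcal V)>\epsilon)\le C_\epsilon e^{-\delta_\epsilon T}.$$
*In particular $\mathrm{err}_T(\mathcal V)\to0$ almost surely.*

**Proof.** Let $\epsilon\le1$ and take $\mu$ from Proposition 1. Cover $\mathcal V$ by finitely many brackets with $\eta=\delta_0\epsilon^2/2$. Controls in one bracket agree outside $B=\{f^+-f^-\ge1\}$, and $\mu(B)\le\eta$.

Fix $v\in\mathcal V$ in a bracket. By (7) and Proposition 1, we have $|\hat J_T(u)-J(v)|\le\epsilon$ for all $u\in\mathcal V$ in this bracket, except on an event of probability at most $C(T+1)e^{-\eta T}$. Since $E_x\hat J_T(u)\to J(u)$, it follows that $|J(u)-J(v)|\le\epsilon$. Summing over the brackets proves the assertion with $2\epsilon$ in place of $\epsilon$. ∎

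**Remark 1.** Precompactness cannot be weakened if the conclusion is to hold in all such models. A class without it fails to be Glivenko–Cantelli for some $\mu$. The conclusion then fails for $P^a(x,\cdot)=\mu$ and $c(x,a)=a/A$, when all controls see the same i.i.d. states.

## 3. Rate of convergence and piecewise constant controls

We say that $\mathcal V$ has *index* $d\ge1$ if its members have at most $(n+1)^d$ different restrictions to any $n$ points, for every $n$. For $A=2$, Sauer's lemma shows that a class of Vapnik–Chervonenkis dimension at most $d$ has index $d$. The bracketing numbers of such classes can grow arbitrarily fast [8, Proposition 1.7], so a rate needs a different argument.

We need two standard facts. The first is Dudley's packing bound [4]. Suppose $N$ controls from a class of index $d$ differ pairwise on sets of probability greater than $\eta$. Then
$$N\le(6d/\eta)^{2d}. \tag{8}$$
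Indeed, $j=\lceil2\eta^{-1}\ln N\rceil$ random points separate these controls with positive probability, so $N\le(j+1)^d$. Now use $\ln N\le2dN^{1/(2d)}$.

The second is Pollard's inequality [5, Theorem 9.1]. Let $\mathcal F$ be a countable family of functions with values in $[0,b]$. Suppose that on any $n$ points it is covered by $N$ open balls of radius $\epsilon/8$ in the supremum norm. Then for i.i.d. variables $Z_i$
$$P\Big(\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i\le n}f(Z_i)-Ef(Z_1)\Big|>\epsilon\Big)\le8N e^{-n\epsilon^2/(128b^2)}. \tag{9}$$

The next proof replaces the tree, which has exponentially many nodes, by a random network of polynomial size with the same first moments.

**Proposition 2.** *Let $\mathcal V$ have index $d$ and let $\mathcal D=\{(u,u):u\in\mathcal V\}$. Then $\Xi_p\le T^{Cd}$ for $T\ge2$, $p\le T$ and $|\theta|\le\theta_0$.*

**Proof.** By (5) and Lemma 2 we have $\Xi_p\le C^p$. We may therefore assume that $p\geq 1$, $d\le T$ and $T$ exceeds a suitable constant.

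*Step 1: the network.* Let $\varphi=\nu/\nu(E)$. By (5), for $y\in E_L$ we can disintegrate with respect to the last state:
$$1_{|\gamma|\le T}\,e^{\theta_0|\gamma|}\,\mathsf K_y(d\gamma)=\int\varphi(dz)\,g(y,z)\,\Gamma(y,z;d\gamma).$$
Here $0\le g\le C$, and $\Gamma(y,z;\cdot)$ is a probability kernel on paths from $y$ to $z$ of length at most $T$. Put
$$f_u(\gamma)=g(\gamma^-,\gamma^+)\,e^{-\theta_0|\gamma|}\,1_{\gamma\sim u}\,G_u(\gamma).$$
By Lemma 2, for a constant $C_1\ge1$,
$$0\le f_u\le C_1,\qquad\int\varphi(dz)\,\Gamma(y,z;f_u)\le1. \tag{10}$$

Let $n=T^5$. Layer $0$ of the network has a single vertex, carrying the state $x$. Each of the layers $1,\dots,p$ has $n$ vertices, carrying independent states with law $\varphi$. Given these states, join each vertex to each vertex of the next layer by an independent path with law $\Gamma(y,z;\cdot)$, where $y$ and $z$ are the states at the two vertices.

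A *route* picks one vertex in every layer and so determines paths $\gamma_1,\dots,\gamma_p$. Define
$$\hat\Xi=n^{-p}\sum_{\text{routes}}1_{\{\sum_i|\gamma_i|\le T\}}\ \sup_{u\in\mathcal V}\prod_{i=1}^pf_u(\gamma_i).$$
Each of the $n^p$ summands has expectation $\Xi_p$, so $E\hat\Xi=\Xi_p$. Also $\hat\Xi\le C_1^T$.

*Step 2: a bound on a good event.* Let $\Omega$ be the following event: for every $u\in\mathcal V$ and every vertex outside the last layer, the average of $f_u$ over the $n$ outgoing paths is at most $1+1/T$. On $\Omega$, summing layer by layer gives
$$n^{-p}\sum_{\text{routes}}\prod_if_u(\gamma_i)\le e\qquad\text{for all }u\in\mathcal V. \tag{11}$$

Actions are taken at no more than $n^2T^2$ states of the network. Group the controls according to their restriction to these states and the value of $\lfloor TJ(u)\rfloor$. Let $u,v$ belong to the same group. Since the terms $h_u$ and $h_v$ telescope, $\prod_if_u(\gamma_i)\le C\prod_if_v(\gamma_i)$ on every route of total length at most $T$. Applying (11) to one member of each group, we obtain
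$$\hat\Xi\le C(T+1)(n^2T^2+1)^d\quad\text{on }\Omega. \tag{12}$$

*Step 3: the probability of $\Omega$.* Fix any $n$ paths of length at most $T$ with endpoints in $E_L$. Let
$$\psi=\sum_z\sum_{i=0}^{T}M^i(z,\cdot),$$
where $z$ runs over all states of these paths. Then $\psi(E)\le n(T+1)A^{T+1}$. By (8) there is a subfamily of $\mathcal V$ with at most $e^{CT^2}$ members such that each $u\in\mathcal V$ satisfies $\psi(u\ne v)\le\beta^T$ for some member $v$.

Since $\psi\ge\delta_z$, such $u$ and $v$ agree at all states of the fixed paths. By (2) and (GE), $|J(u)-J(v)|\le C\beta^T$. Cutting the series for $h_u$ and $h_v$ after $T$ terms, we get in the same way $|h_u-h_v|\le CT\beta^T$ at the endpoints. Therefore, on the fixed paths and for large $T$,
$$|f_u-f_v|\le CT\beta^T<\frac1{8T}.$$

Given the state at a vertex, its outgoing paths are i.i.d. We apply (9) with $\epsilon=1/T$, use (10), and sum over at most $nT$ vertices:
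$$P(\Omega^c)\le8nT\exp\{CT^2-T^3/(128C_1^2)\}\le C_1^{-T}$$
for large $T$. Together with (12) this gives $\Xi_p\le C(T+1)(n^2T^2+1)^d+1\le T^{Cd}$. ∎

**Theorem 2.** *Let a class $\mathcal V$ of index $d$ satisfy (GE) and (SC). For every simulator, $x\in E_L$, $T\ge2$ and $\epsilon>0$,*
$$P_x(\mathrm{err}_T(\mathcal V)>\epsilon)\le T^{Cd}e^{-\epsilon^2T/C},\qquad E_x\,\mathrm{err}_T(\mathcal V)\le C\sqrt{\frac{d\ln T}{T}} .$$
*Moreover, the mean number of different paths of length $T$ generated by $\mathcal V$ is at most $T^{Cd}$.*

**Proof.** The first bound follows from (7), Proposition 2 and $\mathrm{err}_T\le 1$. The second follows by integration in $\epsilon$. The last assertion is (6) with $\theta=0$. ∎

We can now justify the Monte Carlo procedure described in [16].

**Corollary 1.** *Assume (GE) and (SC) for $\mathcal U$. Let $\mathcal V_T$ be classes of index $d_T=o(T/\ln T)$. Suppose that each control which is constant on the cells of some $\Pi_j$ belongs to $\mathcal V_T$ for all large $T$. Let $\hat u_T$ maximize $\hat J_T$ over $\mathcal V_T$ up to $1/T$. Then, for every simulator and initial state, both $J(\hat u_T)$ and $\hat J_T(\hat u_T)$ converge almost surely to $\sup_{u\in\mathcal U}J(u)$.*

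**Proof.** The constant in Theorem 2 is the same for all $\mathcal V_T$. By the Borel–Cantelli lemma, $\mathrm{err}_T(\mathcal V_T)\to0$ almost surely.

It remains to show that $\sup_{\mathcal V_T}J\to\sup_{\mathcal U}J$. By (2) and (GE),
$$|J(u)-J(v)|\le2R_0\beta^nV(x)+\sum_{i\le n}M^i(x,\{u\ne v\}).$$
Given $u$, first choose $n$ large. Then choose $j$, and $v$ constant on the cells of $\Pi_j$, so that the last sum is small. ∎

For instance, on $\mathbb R^\ell$ the decision trees with $k$ leaves and arbitrary rational hyperplane splits have index at most $k(\ell+3+\log_2A)$. So both the cells and the actions may be fitted to the run, provided that $k\to\infty$ and $k=o(T/\ln T)$.

For i.i.d. samples the logarithm in the Vapnik–Chervonenkis bound can be removed. In Theorem 2 it cannot.

**Example 1.** Let $E=[0,1)\times\{0,1\}$, $U=\{0,1\}$, and let every $P^a(x,\cdot)$ be uniform. Let $c$ be the second coordinate, so that $J\equiv1/2$. Divide $[0,1)$ into $d$ equal intervals. Let $\mathcal V$ consist of the controls given by one rational threshold in each interval. This class has index $d$. We use the independent tree and assume $d\le T^{1/4}$.

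Taking $q=\lfloor T^{1/4}\rfloor$ equally spaced thresholds in each interval gives $q^d$ controls. They differ pairwise on sets of measure at least $T^{-1/2}$. The probability that some two of them share their word of length $\lfloor T/2\rfloor$ is at most $q^{2d}(1-T^{-1/2})^{T/2-2}$, which tends to $0$.

Condition on all first coordinates, which determine the words. If all these controls have separated, their rewards in the second half of the run are independent fair coins. The largest of the $q^d$ sums then exceeds its mean by at least $\mathrm{const}\cdot\sqrt{Td\ln q}$ in expectation. The coins of the first half are independent of the choice of the maximizer. Hence, for large $T$,
$$E_x\,\mathrm{err}_T(\mathcal V)\ge\mathrm{const}\cdot\sqrt{d\ln T/T}.$$

## 4. Average reward per unit time without (SC)

Write $N_n=N^{\mathcal U}_n$ and put
$$\rho_n=\inf_\nu\sup_{x,B}\,[N_n(x,B)-\nu(B)],\qquad r=\inf_n\rho_n^{1/n},$$
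where $\nu$ runs over finite measures. Then (SC₁) means that $r<1$.

The sequence $\rho_n$ is submultiplicative. Indeed, if $N_n\le\nu+S$ and $N_{n'}\le\nu'+S'$ with nonnegative kernels $S,S'$, then
$$N_{n+n'}\le N_nN_{n'}\le\nu N_{n'}+\|S1\|_\infty\,\nu'+SS' .$$
Thus $r=\lim\rho_n^{1/n}$. Quantities of this kind describe the essential spectral radius of a positive kernel [9], [17].

Call a path *trapped in $B$* if $\omega\sim\mathcal U$ and all its states lie in $B$. Let $Z^B_n(x)$ be the $\mathsf M^n_x$-measure of the trapped paths.

**Lemma 4.** *Let $\rho_n>0$. For every finite measure $\mu$ and every $\eta>0$ there are $x$ and $B$ with $\mu(B)\le\eta$ and $Z^B_n(x)\ge\rho_n/2$.*

**Proof.** Put $\delta=\rho_n/(4(n+1)A^n)$, $\mu'=\sum_{j\le n}\mu M^j$ and $\nu=A^n(\delta\eta)^{-1}\mu'$. There are $x$ and $D$ with $N_n(x,D)\ge\nu(D)+3\rho_n/4$. Since $N_n(x,E)\le A^n$, we have $\mu'(D)\le\delta\eta$.

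Let $B=\{y:\sum_{j\le n}M^j(y,D)>\delta\}$. Then $\mu(B)\le\eta$ by Markov's inequality. For each $j\le n$, the paths with $x_j\notin B$ and $x_n\in D$ have measure at most $A^j\delta$. Hence $Z^B_n(x)\ge3\rho_n/4-(n+1)A^n\delta=\rho_n/2$. ∎

A large mean number of trapped paths does not by itself make one of them likely to exist. The next proposition makes this step.

**Proposition 3.** *Let $r\ge1$, $u_0\in\mathcal U$, and let $\mu_*$ be a finite measure. There exist a simulator, a number $p_0>0$, states $x^k$, disjoint sets $D_k$ with $\mu_*(\bigcup_kD_k)\le1/4$, and finite classes $\mathcal V_k$ of controls equal to $u_0$ outside $D_k$, such that for all $k\geq 1$*
$$P_{x^k}\big(\text{there is }u\in\mathcal V_k\text{ with }X^u_0,\dots,X^u_k\in D_k\big)\ge p_0/2. \tag{13}$$
*If $r>1$, the simulator can be taken to be the independent tree.*

**Proof.** *Step 1: the probability of a trapped path.* For $q=(q_a)\in[0,1]^U$ let
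$$\Phi_1(q)=\min\Big\{1,\sum_aq_a\Big\},\qquad\Phi_2(q)=1-\prod_a(1-q_a).$$
Fix $B$, $n$ and one of these functions $\Phi$. For a path of length $n$, let $W(\omega)$ be the indicator that it is trapped in $B$. For a path of length $j<n$ put
$$W(\omega)=\Phi(q),\qquad q_a=\int W(\omega,a,y)\,P^a(x_j,dy).$$
Denote by $W^B_n(x)$ the value at the path consisting of $x$ alone. For $\Phi_2$, this is the probability that the independent tree contains a trapped path of length $n$.

For $\Phi_1$ it is the same probability in another simulator, which we build backwards. Suppose that, for all paths of length $j+1$, subtrees have been built that contain a trapped continuation with probability $W$. Let $\omega$ have length $j$. Drawing $y$ from $P^a(x_j,\cdot)$ and then the subtree of $(\omega,a,y)$ defines a law for the $a$-th branch. Under this law a trapped continuation exists with probability $q_a$.

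Lay arcs of lengths $q_a$ end to end on a circle of length one, and choose a uniform point. If the point lies in the $a$-th arc, draw the $a$-th branch conditionally on the existence of a trapped continuation. Otherwise draw it conditionally on the opposite event. Each branch has the correct law, and the union of the arcs has length $\Phi_1(q)$. Beyond depth $n$ we continue with independent draws.

*Step 2: a uniform lower bound.* We use $\Phi_1$ if $r=1$ and $\Phi_2$ if $r>1$. We claim that for some $p_0\in(0,1]$:

(∗) for every $n$, every finite measure $\mu$ and every $\eta>0$, there are $x$ and $B$ with $\mu(B)\le\eta$ and $W^B_n(x)\ge p_0$.

Take $\epsilon=1/2$ if $r=1$. If $r>1$, take $\epsilon>0$ with $(1-\epsilon)r>1$. Suppose that (∗) fails for $p_0=\epsilon$. Then there are $l,\mu_0,\eta_0$ such that $W^B_l<\epsilon$ on $E$ whenever $\mu_0(B)\le\eta_0$.

Take such a set $B$ and $n\ge l$. Initial and final segments of a trapped path are trapped, and $\Phi$ is monotone. So for paths of length $j\le n-l$,
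$$W(\omega)\le W^B_{n-j}(x_j)\le W^B_l(x_j)<\epsilon .$$
When $\Phi(q)<\epsilon$ we have, respectively, $\Phi_1(q)=\sum_aq_a$ or $\Phi_2(q)\ge(1-\epsilon)\sum_aq_a$. At the remaining levels we use $\Phi(q)\ge A^{-1}\sum_aq_a$. The recursion with $\sum_aq_a$ in place of $\Phi$ yields $Z^B_n$. Therefore
$$W^B_n\ge A^{-l}Z^B_n\ \text{ for }\Phi_1,\qquad W^B_n\ge A^{-l}(1-\epsilon)^nZ^B_n\ \text{ for }\Phi_2 .$$

Apply Lemma 4 to $\mu+\mu_0$ and $\min(\eta,\eta_0)$, and recall that $\rho_n\ge r^n$. For $\Phi_1$ we obtain (∗) with $p_0=A^{-l}/2$; the case $n<l$ follows because $W_n^B$ decreases in $n$. For $\Phi_2$ we obtain $W^B_n(x)>1$ for large $n$, which is impossible. This proves the claim.

*Step 3: the construction.* Using (∗), choose $x^k$ and $B_k$ inductively so that
$$W^{B_k}_k(x^k)\ge p_0,\qquad \mu_*(B_k)+\sum_{i<k}\sum_{j=0}^{i}M^j(x^i,B_k)\le p_02^{-k-2}.$$
Then $x^k\in B_k$, while $x^i\notin B_k$ for $i<k$. The states $x^k$ are thus distinct. A single simulator can therefore use, at each $x^k$, the tree from Step 1 for $B_k$ and $n=k$.

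Put $D_k=B_k\setminus\bigcup_{i>k}B_i$. These sets are disjoint and $\mu_*(\bigcup_k D_k)\le1/4$. Consider the nodes of depth at most $k$ in the tree started at $x^k$. By (1), the probability that one of them lies in $\bigcup_{i>k}B_i$ is at most $p_0/4$. Choose $j$ so large that, with probability at least $1-p_0/4$, different states among these nodes lie in different cells of $\Pi_j$.

Let $\mathcal V_k$ consist of the controls that equal $u_0$ outside $D_k$ and are constant on the intersection of $D_k$ with each cell of $\Pi_j$. With probability at least $p_0/2$, a trapped path exists and neither exceptional event occurs. That path stays in $D_k$ and follows a control from $\mathcal V_k$, which proves (13). ∎

**Theorem 3.** *Under (GE₁) the following statements are equivalent.*

*(a) Condition (SC₁) holds, that is, $r<1$.*

*(b) For every reward $c$, every simulator and every pointwise convergent sequence $(u_n)$,*
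$$\sup_{x\in E}E_x\,\mathrm{err}_T(\{u_1,u_2,\dots\})\to0\quad\text{as }T\to\infty .$$

*(c) The same holds with any precompact class in place of the sequence.*

*If $r>1$, then (b) fails already for the independent tree.*

**Proof.** Theorem 1 with $V\equiv1$ shows that (a) implies (c), and (c) contains (b).

Let $r\ge1$. Fix $x_*$ and $n$ with $R_0\beta^n\le1/4$, and apply Proposition 3 with $\mu_*=M^n(x_*,\cdot)$. List the members of $\mathcal V_1,\mathcal V_2,\dots$ in turn. The classes are finite and the sets $D_k$ are disjoint, so this sequence converges pointwise to $u_0$.

Let $c$ be the indicator of $D=\bigcup_kD_k$. Every control satisfies $J(u)\le R_0\beta^n+\mu_*(D)\le1/2$. On the event in (13), some member of the sequence has $\hat J_k(u)=1$. Hence $E_{x^k}\mathrm{err}_k\ge p_0/4$ for all $k$, and (b) fails. ∎

The failure can also occur from a fixed initial state, with common random numbers and a one-parameter class. The next example uses the binary search argument familiar from online learning [12].

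**Example 2.** Let $E$ be the set of finite words over $U$, and let $\xi_t$ be independent and uniform on $U$. Under action $a$ at time $t$, the state $w$ moves to $wa$ if $a=\xi_t$, and to $\emptyset$ otherwise. Then (UE) holds with $\Delta=1/A$. For $c=1_{\{w\ne\emptyset\}}$, every control has $J(u)=1/A$.

For a word $s$, let $u_s$ play the next letter of $s$ at each proper prefix of $s$, and a fixed action elsewhere. These controls form a precompact class, because $E$ is countable. Started from $\emptyset$, the control with $s=\xi_0\dots\xi_{T-1}$ does not return to $\emptyset$ before time $T$. So $\sup_s\hat J_T(u_s)=1-1/T$ for every outcome of the simulation.

For $A=2$, identify each word with the midpoint of its dyadic interval in $[0,1)$. The threshold controls $1_{\{x\le s\}}$ with rational $s$ then give the same supremum, although they form a class of index $1$.

Lemma 1, Theorem 3 and Example 2 give the exact threshold for (UE).

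**Corollary 2.** *Let $0\le\Delta_0<1$. Statement (b) of Theorem 3 holds in all models with $A$ actions and $\Delta\le\Delta_0$ if and only if $A\Delta_0<1$.*

## 5. Risk sensitive control

We first show that the criterion of Theorem 3 is a continuity property of a risk sensitive set function. Let $\bar E_x$ refer to the chain with kernel $M/A$, which uses uniformly random actions. For $\alpha>0$ put
$$\bar\lambda^\alpha(B)=\lim_{n\to\infty}\frac1{\alpha n}\ln\sup_x\bar E_x\,e^{\alpha\sum_{t<n}1_B(X_t)} .$$
By submultiplicativity the limit exists and equals the infimum over $n$. This is the set function studied in [16], taken uniformly in the initial state.

**Theorem 4.** *Assume (GE₁), and assume that the measures $P^a(x,\cdot)$ have no atoms. Then the statements of Theorem 3 are equivalent to the following one.*

*(d) There is $\alpha>\ln A$ such that $\bar\lambda^\alpha(B_k)\to0$ whenever $B_k\downarrow\emptyset$.*

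**Proof.** Almost every path has distinct states, so $N_n=M^n$.

Let $r<1$. Choose $\alpha>\ln A$ so that $s=e^\alpha/A$ satisfies $sr<1$. Splitting according to the last visit to $B$ gives
$$\bar E_x\,e^{\alpha\sum_{t<n}1_B(X_t)}\le1+e^\alpha\sum_{t<n}s^tM^t(x,B).$$
If $B_k\downarrow\emptyset$, then $\limsup_k\sup_xM^t(x,B_k)\le\rho_t$, where we set $\rho_0=1$. Hence, for every $n$,
$$\limsup_k\bar\lambda^\alpha(B_k)\le\frac1{\alpha n}\ln\Big(1+e^\alpha\sum_{t\ge0}s^t\rho_t\Big).$$
The series converges, so (d) follows.

Let $r\ge1$ and take $D_k$ from Proposition 3. The sets $B_k=\bigcup_{i\ge k}D_i$ decrease to $\emptyset$. By (13) and (1), the chain with kernel $M/A$ started at $x^i$ stays in $D_i$ for $i$ steps with probability at least $A^{-i}p_0/2$. Therefore $\bar\lambda^\alpha(B_k)\ge1-\alpha^{-1}\ln A$ for all $k$, and (d) fails. ∎

One run also suffices to estimate the risk sensitive functional
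$$\lambda^\alpha(u)=\lim_{n\to\infty}\frac1{\alpha n}\ln E_x\,e^{\alpha\sum_{t<n}c_u(X^u_t)},\qquad\alpha\ne0 .$$
We use the estimator
$$\hat\lambda^\alpha_{T,k}(u)=\frac1{\alpha k}\ln\Big(\frac1T\sum_{t<T}e^{\alpha\sum_{i=t}^{t+k-1}c_u(X^u_i)}\Big).$$

**Theorem 5.** *Assume (ME) and let $\alpha\ne0$, $k\ge1$. There is a constant $C_{k,\alpha}$ such that for every class $\mathcal V$ of index $d$, every simulator, $x\in E$ and $T\ge2$,*
$$E_x\sup_{u\in\mathcal V}|\hat\lambda^\alpha_{T,k}(u)-\lambda^\alpha(u)|\le\frac{m+|\alpha|^{-1}\ln K}{k}+C_{k,\alpha}\sqrt{\frac{d\ln T}T}.$$

**Proof.** Let $g_n(x)=E_xe^{\alpha\sum_{t<n}c_u(X^u_t)}$. By (ME), $\sup g_n\le Ke^{|\alpha|m}\inf g_n$. The sequence $\sup g_n$ is submultiplicative and $\inf g_n$ is supermultiplicative. So $\lambda^\alpha(u)$ exists, and both $e^{\alpha k\lambda^\alpha(u)}$ and $\pi^u(g_k)$ lie in $[\inf g_k,\sup g_k]$. Thus $(\alpha k)^{-1}\ln\pi^u(g_k)$ differs from $\lambda^\alpha(u)$ by at most the first term of the bound.

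Append the last $k$ rewards to the state, starting with zeros, and let the controls of $\mathcal V$ ignore them. The class still has index $d$. It satisfies (GE) with $V\equiv1$ and constant $R_0\beta^{-k}$. By (3) it satisfies (SC) with $m+k$ steps and $\rho=0$, because the final extended state is a function of the last $k$ steps of the path.

Apply Theorem 2 to the exponential of $\alpha$ times the sum of the appended rewards, rescaled to $[0,1]$. Before rescaling, its stationary mean is $\pi^u(g_k)$. Shifting the time average by $k$ steps costs $O(1/T)$. Finally, the logarithm is Lipschitz on $[e^{-|\alpha|k},e^{|\alpha|k}]$, which completes the proof. ∎

**Remark 2.** Finiteness of $U$ is used throughout. With infinitely many actions, a badly chosen simulator can destroy uniform convergence even for constant controls [13, Theorem 2]. For compact $U$, under (UE) and the continuity assumptions of [16], Theorem 1 of that paper shows that a fine enough finite subset of $U$ loses arbitrarily little average reward. Condition (ME) passes to every such subset, so under (ME) Corollary 1 applies to each of them.

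## 6. CONCLUSIONS

Continuity of the long run functional in the control does not suffice to justify optimization along one simulated run. For uniformly ergodic models with finitely many actions, $r<1$ is exactly what is needed for convergence along all pointwise convergent sequences of controls, for all simulators and uniformly in the initial state. Under (GE) and (SC), a class of index $d$ generates on average only polynomially many paths, and the error is at most of the sharp order $\sqrt{d\ln T/T}$. We have not characterized convergence from one fixed initial state, and we have not considered the computational cost of maximizing $\hat J_T$.
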